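# Bounding the Excess Length of Likelihood Ratio Prediction Intervals in Log-Concave Location-Scale Models

Claude

*Autonomous unpublished manuscript*

> **Prediction intervals for a future lifetime or measurement are used to plan reserves and set specifications, so among methods with correct coverage the shortest is the most useful. Tian, Nordman and Meeker (2021) showed that their likelihood ratio (LR) prediction interval has exact coverage in location-scale models. We determine how far its expected length can be reduced, at a fixed confidence level, for complete samples from a log-concave family of known shape. For every such family and every sample size $n\ge2$, no valid prediction set is shorter by more than a factor $1+C/n$, where $C$ depends only on the level. A sequence of truncated exponential families attains the order $1/n$. For a fixed family satisfying smoothness and moment conditions, the excess over the minimax length is $K_2/n^2+o(n^{-2})$. When $K_2=0$, as in symmetric families, it is $K_3/n^3+o(n^{-3})$. Both constants are explicit. Under the same conditions, only the normal family has excess $o(n^{-3})$ at two different confidence levels.**

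## 1 Introduction

### 1.1 Background

Let the data $X_1,\dots,X_n$, $n\ge2$, and the predictand $Y$ be independent with common density $\sigma^{-1}f\{(x-\mu)/\sigma\}$. The parameters $\mu$ and $\sigma$ are unknown. The density $f=e^{-\rho}$ is known and log-concave, and we use its upper semicontinuous version. On the log scale this covers the lognormal, loglogistic and Weibull models. It also covers irregular models such as the Laplace, uniform and two-parameter exponential.

Fix $\alpha\in(0,1)$. A measurable, possibly randomized, prediction set $\mathcal P$ is *valid* if $\Pr(Y\in\mathcal P)\ge1-\alpha$ for all $(\mu,\sigma)$. Its *scaled length* is $\mathrm E|\mathcal P|/\sigma$, where $|\cdot|$ is Lebesgue measure. We compare three quantities:

- $\ell_n$, the scaled length of the LR interval, which does not depend on $(\mu,\sigma)$;
- $\ell_n^*=\inf_{\mathcal P}\sup_{\mu,\sigma}\mathrm E|\mathcal P|/\sigma$, the minimax length over all valid sets;
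- $\ell_\infty$, the length of a shortest set with probability $1-\alpha$ under $f$, which could be used if the parameters were known.

We call $\Delta_n=\ell_n-\ell_n^*$ the *excess length* of the LR interval.

### 1.2 Related Literature

Much of the theory of prediction intervals concerns coverage; see Beran (1990), Barndorff-Nielsen and Cox (1996) and Lawless and Fredette (2005). Tian et al. (2021) invert an LR test in which the predictand is given a parameter of its own. Their Theorem 1 shows that the statistic is pivotal in location-scale models. They do not study length.

The closest work on length is Hooper (1986), who constructed the smallest invariant prediction region and showed that it is minimax under the Hunt–Stein condition. Evans and Fraser (1980) established optimality among equivariant regions in normal regression. Blumenthal (1974) proved admissibility of the best invariant interval when only a location parameter is unknown, and Hoff (2023) minimized prior expected volume subject to frequentist coverage. Kabaila and Syuhada (2009) studied the asymptotic efficiency of coverage-corrected plug-in intervals in smooth models.

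### 1.3 Motivations

The minimax set is obtained by integrating the likelihood, whereas the LR interval is obtained by maximizing it. The results above identify the optimal set but do not say what is lost by maximizing. Expansions to order $1/n$ cannot settle this question. They require smoothness that many log-concave families lack, and in smooth families the loss turns out to be of smaller order.

We find the worst-case order of the loss over all log-concave families, and its leading constant in each smooth family. To our knowledge, neither has been determined before.

### 1.4 Overview

Section 2 gives a formula for $\Delta_n$. Section 3 gives a finite-sample lower bound on the length of every valid set, and an example showing that its order is sharp. Section 4 treats smooth families, and Section 5 lists open questions. All proofs are in Supplement A.

## 2 A General Formula for the Excess Length

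### 2.1 The LR Interval

Put $N=n+1$ and $M=\max f$. Following Burridge (1981) and Pratt (1981), use the parameter $\vartheta=(\delta,\tau)=(-\mu/\sigma,1/\sigma)$, and write $\vartheta(y)=\delta+\tau y$. For a nonconstant sample, the function
$$h(\vartheta)=N\log\tau-\sum_{i=1}^n\rho\{\vartheta(x_i)\}$$
is concave and has compact superlevel sets in $\{\tau>0\}$.

When $Y$ has its own location parameter, the maximized joint likelihood is $Me^{\max h}$. The statistic of Tian et al. is therefore $\Lambda_n=q(y)/M$, where
$$q(y)=\max_\vartheta\, e^{h(\vartheta)-\max h}f\{\vartheta(y)\}.\tag{1}$$
Their two-sided region is $\{q\ge\lambda\}$, where $\lambda=\lambda_n$ is the $\alpha$ quantile of the pivot $q(Y)$. This region is a compact interval $[L,U]$, because it is the image under $(\delta,\tau,\eta)\mapsto\eta/\tau$ of the compact convex set
$$\{(\delta,\tau,\eta):h(\delta,\tau)-\rho(\delta+\eta)\ge\max h+\log\lambda\}.$$

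If $\lambda<M$, concavity gives $q>\lambda$ on $(L,U)$, so the coverage is exactly $1-\alpha$. The case $\lambda=M$ can occur, for example in the uniform family. We then report $[L,U]$ with the probability that makes the coverage exact, and the empty set otherwise.

### 2.2 The Shortest Valid Set

Standardize the data by any equivariant location and scale statistics, and call the result $\boldsymbol c$ the *configuration*. Express $y$, $\vartheta$ and all prediction sets in these units. For $j=0,1,3$, let $\Pi_j$ denote probability or expectation under the density proportional to $\tau^{j-3}e^{h(\vartheta)}$. All three densities are log-concave. Define
$$\bar\tau=\Pi_0\tau,\qquad r(y)=\Pi_1f\{\vartheta(y)\}.\tag{2}$$

**Lemma 1.**

(i) *Given $\boldsymbol c$, the true parameter in configuration units has law $\Pi_0$.*

(ii) *Let $k_n$ be the $\alpha$ quantile of $r(Y)$. The set $\{r\ge k_n\}$, randomized on $\{r=k_n\}$ if needed for exact coverage, has scaled length $\ell_n^*$ at every $(\mu,\sigma)$.*

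(iii) *With $\triangle$ denoting symmetric difference,*
$$\Delta_n=G(k_n)=\min_{k>0}G(k),\qquad G(k)=\mathrm E\Big[\bar\tau\int_{[L,U]\triangle\{r\ge k\}}\Big|\frac{r(y)}k-1\Big|\,dy\Big].\tag{3}$$
*If the LR interval is randomized, the reported set replaces $[L,U]$.*

Part (i) goes back to Fisher (1934), and part (ii) is the location-scale case of Hooper (1986). A short proof is included in Section A.1.

## 3 Results for All Log-Concave Families

We begin with two examples in which nothing can be gained.

**Normal Distribution:** Standardize so that $\sum c_i=0$ and $\sum c_i^2=N$. Then $q$ and $r$ are proportional to the powers $-N/2$ and $-n/2$ of $1+ny^2/N^2$, with constants free of $\boldsymbol c$. They have the same superlevel sets, so $\Delta_n=0$.

**Two-Parameter Exponential Distribution:** Standardize so that $\min c_i=0$ and $\sum c_i=N$. Then $q$ and $r$ are proportional to the powers $-N$ and $-n$ of $N+\max(y,-ny)$. Again $\Delta_n=0$.

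The first theorem limits the possible gain in every log-concave family. It requires no differentiability, finite information or fixed support.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is $C_\alpha<\infty$ such that, for every log-concave $f$ and every $n\ge2$,*
$$\ell_\infty\le\ell_n^*\le\ell_n\le(1+C_\alpha/n)\,\ell_\infty .$$
*Moreover, any prediction set with coverage at least $1-\alpha$ at a given $(\mu,\sigma)$ has scaled length at least $\ell_n/(1+C_\alpha/n)$ at that $(\mu,\sigma)$.*

The proof uses Lemma 1(i) to show that each LR endpoint is, up to a constant, as accurate as a suitable order statistic.

The next theorem shows that a valid procedure can gain a fraction of order $1/n$ at all parameter values simultaneously.

**Theorem 2.** *For $n\ge8$, let $\omega_n>1$ solve $\omega_ne^{-\omega_n}=n^{-1/2}$, and let $f_n$ be proportional to $e^{-z}$ on $[0,\omega_n]$ and zero elsewhere. For each $\alpha\in(0,1)$ there is $\epsilon_\alpha>0$ such that, for samples of size $n$ from this family and all large $n$,*
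$$\ell_n\ge(1+\epsilon_\alpha/n)\,\ell_n^*.$$
*Consequently, the supremum of $\ell_n/\ell_n^*-1$ over log-concave $f$ has exact order $1/n$.*

**Remark 1.** The truncation point is chosen so that the sample mean and the sample maximum are comparably informative about the scale. The likelihood for $\tau$ is then close to a truncated normal curve. Its mode and mean differ by a random amount of order $n^{-1/2}$, which no fixed cutoff can remove.

## 4 Results for Smooth Families

In this section $f$ is fixed, $Z\sim f$, and the following conditions hold.

(a) $\rho$ is five times continuously differentiable on $\mathbb R$, and $\rho''>0$.

(b) For some neighborhood $O$ of $(0,1)$, the variable $\sup_{\vartheta\in O}(1+|Z|)^5\sum_{j=1}^5|\rho^{(j)}\{\vartheta(Z)\}|$ has finite moments of all orders.

Let $[a,b]$ be the shortest interval with probability $1-\alpha$. Then $f(a)=f(b)$ and $\rho'(a)<0<\rho'(b)$.

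Put $v_y=(1,y)^T$ and $\boldsymbol e=(0,1)^T$. The information matrix and the array of expected third derivatives are
$$J=\boldsymbol e^{\otimes2}+\mathrm E[\rho''(Z)v_Z^{\otimes2}],\qquad T=2\boldsymbol e^{\otimes3}-\mathrm E[\rho'''(Z)v_Z^{\otimes3}].$$
We also regard $T$ as a trilinear form. With $u_y=J^{-1}v_y$ and $s(y,z)=v_y^Tu_z$, define
$$m(y)=\tfrac12\sum_{i,j,k}T_{ijk}(u_y)_i(J^{-1})_{jk}-2\boldsymbol e^Tu_y,\qquad w(y)=\rho'(y)m(y)+\tfrac12\rho''(y)s(y,y),\tag{4}$$
and
$$\begin{aligned}g_y(z)={}&\rho'(y)\Big[\rho'''(z)s(y,z)s(z,z)+\rho''(z)\{2s(y,z)m(z)+T(u_y,u_z,u_z)\}\Big]\\&+\rho''(y)\rho''(z)s(y,z)^2.\end{aligned}\tag{5}$$
Let $D(y)$ be the distance in $L^2(f)$ from $g_y$ to $\mathcal S=\operatorname{span}\{1,\rho'(z),z\rho'(z)\}$.

**Theorem 3.** *Assume (a) and (b), fix $\alpha$, and let $n\to\infty$.*

(i) *Both $\ell_n$ and $\ell_n^*$ equal $\ell_\infty+K_1/n+o(1/n)$, where*
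$$K_1=\tfrac12\{|\rho'(a)|s(a,a)+\rho'(b)s(b,b)\}.$$

(ii) *$\Delta_n=K_2/n^2+o(n^{-2})$, where*
$$K_2=\frac{\{w(b)-w(a)\}^2}{2\{\rho'(b)-\rho'(a)\}}.$$

(iii) *If $K_2=0$, which holds for every symmetric $f$, then $\Delta_n=K_3/n^3+o(n^{-3})$, where*
$$K_3=\frac{D(a)^2}{8|\rho'(a)|}+\frac{D(b)^2}{8\rho'(b)}.$$

Thus the cost $K_1/n$ of not knowing the parameters is unavoidable in the minimax sense. The constant $K_2$ comes from a systematic displacement of the LR interval. The constant $K_3$ comes from information in the configuration that maximization does not use.

Outside the normal family, the rate $n^{-3}$ essentially cannot be improved.

**Theorem 4.** *Assume (a) and (b). If $\Delta_n=o(n^{-3})$ at two different confidence levels, then $f$ is normal, and so $\Delta_n=0$ for all $n$ and $\alpha$. For a non-normal $f$, therefore, $\Delta_n$ has exact order $n^{-2}$ or $n^{-3}$ at every level, with at most one exceptional level.*

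This characterizes normality through an optimality property, in the tradition of Kagan, Linnik and Rao (1965). The next two families satisfy (a) and (b) and have no exceptional level.

**Logistic Distribution:** Here $\rho'(z)=\tanh(z/2)$, and $K_2=0$ by symmetry. The function $\rho'''$ has infinitely many complex poles of order three, while $\rho''$ and the members of $\mathcal S$ have poles of order at most two. If $g_y\in\mathcal S$ for $y=a$ or $b$, the nonzero polynomial $s(y,z)s(z,z)$ would vanish at all these poles. Hence $K_3>0$, and $\Delta_n$ has exact order $n^{-3}$ at every level.

**Weibull Distribution:** On the log scale, $\rho(z)=e^z-z$. Let $\gamma_E$ be Euler's constant, let $\zeta_j$ be the Riemann zeta function at $j$, and put $t=y-1+\gamma_E$. The density $\rho''f$ has cumulants $1-\gamma_E$, $\zeta_2-1$ and $2-2\zeta_3$, so (4) gives
$$w(y)=(e^y-1)\Big\{\frac1{2\zeta_2}-1+\frac{\zeta_3-2\zeta_2}{\zeta_2^2}\,t\Big\}+\frac{e^y}2\Big(1+\frac{t^2}{\zeta_2}\Big).$$
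At the 95% level, $(a,b)\approx(-3.161,1.561)$ and $(w(a),w(b))\approx(-1.795,-1.668)$. Thus $K_2\approx0.0017$, for an interval of limiting length $4.72$. At any level, $g_a$ is $e^z$ times a polynomial of degree exactly three, so $K_3>0$.

## 5 Concluding Remarks

In log-concave location-scale models, the LR interval is nearly as short as any valid prediction set. The largest possible relative saving has order $1/n$. In a fixed smooth family, the saving that can be guaranteed at all parameter values is $O(n^{-2})$, and Lemma 1(ii) achieves it.

Three questions remain. (a) We do not know whether the exceptional level allowed in Theorem 4 can occur. (b) Our constants are for fixed $\alpha$, and levels that tend to one with $n$ need a separate analysis. (c) We have treated the single-cutoff interval for complete samples. Equal-tailed intervals and censored data would be natural extensions.

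## A Proof of Theoretical Results

The letter $C$ denotes a finite constant that may change between occurrences.

### A.1 Proof of Lemma 1

First standardize so that $\sum c_i=0$ and $\sum c_i^2=1$. Then $Z_i=(X_i-\mu)/\sigma=\delta+\tau c_i$. In these coordinates, Lebesgue measure on $\mathbb R^n$ is proportional to $\tau^{n-2}d\delta\,d\tau\,d\boldsymbol c$. This proves (i). Any other standardization changes $(\delta,\tau)$ by a linear map depending only on $\boldsymbol c$, which preserves the conclusion.

By (i), a set $\mathcal P$ that depends only on $\boldsymbol c$ has coverage $\mathrm E[\bar\tau\int_{\mathcal P}r]$ and scaled length $\mathrm E[\bar\tau|\mathcal P|]$. Put $\Gamma(k)=\mathrm E[\bar\tau\int(r-k)_+]$. We claim that every prediction set satisfies
$$\inf_{\mu,\sigma}\{\Pr(Y\in\mathcal P)-k\,\mathrm E|\mathcal P|/\sigma\}\le\Gamma(k).\tag{6}$$

Give $\mu$ and $\log\sigma$ independent uniform priors on $[-e^{2j},e^{2j}]$ and $[-j,j]$. In configuration units, the posterior is $\Pi_0$ conditioned on the support $B_j$ of the prior. The prior average of the expression in braces is therefore at most
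$$\mathrm E\int\big(\Pi_0[\tau f\{\vartheta(y)\}\mid B_j]-k\,\Pi_0[\tau\mid B_j]\big)_+dy.$$
The inner integral lies in $[0,1]$. The $Z_i$ are independent of $(\mu,\sigma)$, so the probability that $B_j$ contains any given compact subset of $\{\tau>0\}$ tends to one. Hence, in probability, the first conditional expectation tends to $\bar\tau r$ in $L^1(dy)$ and the second tends to $\bar\tau$. Bounded convergence proves (6).

It follows that $\ell_n^*\ge\{1-\alpha-\Gamma(k)\}/k$ for every $k>0$. The set in (ii) attains this bound at $k=k_n$, which proves (ii). Finally,
$$G(k)=\mathrm E\Big[\bar\tau\int_L^U(1-r/k)\Big]+\frac{\Gamma(k)}k=\ell_n-\frac{1-\alpha-\Gamma(k)}k,$$
which proves (iii). ∎

### A.2 Proof of Theorem 1

We use the degree-one case of the inequalities of Carbery and Wright (2001). There is an absolute constant $C$ such that every real random variable $W$ with a log-concave density satisfies
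$$\|W\|_6\le C\|W\|_2,\qquad \Pr(|W|\le\epsilon\|W\|_3)\le C\epsilon\quad(\epsilon>0).\tag{7}$$
We also use the fact that, for a log-concave $f$ with distribution function $F$, the ratio $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing on the support.

**Lemma 2.** *Let $S_t=\{h\ge\max h-t\}$ for $t\ge0$, and let $\vartheta_1=(\delta_1,\tau_1)\in S_t$. There is an absolute constant $C$ such that, for every affine function $A$ of $\vartheta$,*
$$A(\vartheta_1)^2\le Ce^t\,\Pi_0A^2,\qquad \Pi_0\tau^2\le Ce^t\tau_1^2,\qquad \Pi_0(S_t^c)\le Ce^{-t/8}.$$

*Proof.* We adapt the usual dilation argument for log-concave functions. Put $H=\max h-h$ and $\vartheta'=(\vartheta+\vartheta_1)/2$. By convexity of $\rho$,
$$\begin{aligned}h(\vartheta')&\ge\frac{h(\vartheta)+h(\vartheta_1)}2+N\log\frac{\tau+\tau_1}{2\sqrt{\tau\tau_1}}\\&\ge h(\vartheta)+\frac{H(\vartheta)-t}2+\log\max\Big(1,\frac\tau{4\tau_1}\Big).\end{aligned}$$
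Since $d\vartheta=4\,d\vartheta'$, every $\psi\ge0$ satisfies
$$\Pi_3\Big[\psi(\vartheta')e^{H/2}\max\Big(1,\frac\tau{4\tau_1}\Big)\Big]\le4e^{t/2}\,\Pi_3\psi.\tag{8}$$

Take $\psi=|A|$ and use $A(\vartheta_1)=2A(\vartheta')-A(\vartheta)$. This gives $|A(\vartheta_1)|\le9e^{t/2}\Pi_3|A|$. By the Cauchy–Schwarz inequality and (7),
$$\Pi_3|A|=\Pi_0(\tau^3|A|)/\Pi_0\tau^3\le C(\Pi_0A^2)^{1/2},$$
which proves the first bound.

Taking $\psi=1$ gives the second bound:
$$16e^{t/2}\tau_1\ge\Pi_3\tau=\Pi_0\tau^4/\Pi_0\tau^3\ge(\Pi_0\tau^2)^{1/2}.$$

Finally, (8) with $\vartheta_1$ a maximizer gives $\Pi_3e^{H/2}\le4$, so $\Pi_3(S_t^c)\le4e^{-t/2}$. By (7), $\Pi_0(S_t^c)\le C\epsilon+\epsilon^{-3}\Pi_3(S_t^c)$. Take $\epsilon=e^{-t/8}$. ∎

For the rest of this section, constants depend only on $\alpha$, and we take $(\mu,\sigma)=(0,1)$.

*Step 1: the lower bound.* A shortest set $I$ of probability $1-\alpha$ satisfies $\{f>\lambda_\infty\}\subset I\subset\{f\ge\lambda_\infty\}$ for some $\lambda_\infty>0$. It therefore minimizes $\int_I(1-f/\lambda_\infty)$. Taking expectations shows that any set with coverage at least $1-\alpha$ has expected length at least $\ell_\infty$. It remains to bound $\ell_n$ from above.

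*Step 2: the cutoff.* If $z_0$ is a mode, then $\sqrt{Mf(y)}\le f\{(y+z_0)/2\}$. Thus $\mathrm E\sqrt{M/f(Y)}\le2$. Insert the true parameter in (1), and apply Lemmas 1(i) and 2 to obtain
$$\Pr(\Lambda_n<e^{-2t})\le Ce^{-t/8}+2e^{-t/2}.$$
Since $\Pr(\Lambda_n\le\lambda/M)\ge\alpha$, it follows that $M/\lambda\le C$. Rescaling $f$ changes neither the LR interval nor ratios of lengths. We may therefore assume that $\lambda=1$ and $M\le C$.

*Step 3: reduction to the endpoints.* In this proof write $[a,b]=\{f\ge1\}$. The LR interval and $I$ have the same coverage, and $[a,b]$ minimizes $\int(1-f)$. Hence, with oriented integrals,
$$\ell_n-\ell_\infty\le\mathrm E\int_b^U(1-f)+\mathrm E\int_L^a(1-f).\tag{9}$$
This remains true under randomization, because then $M=1$ and the empty set also minimizes $\int(1-f)$. By reflection, it suffices to treat the first term.

Let $p=F(b)$, $\bar p=1-p$ and $\beta=\bar p+1/n$. If $\bar p>0$, monotonicity of the hazard rate gives, for $t>0$,
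$$f(b+t)\ge1-t/\bar p,\qquad f(b-t)\le1+Mt/\bar p.$$
The second inequality uses $f(b)=1$ when $0<p<1$, and is trivial when $p=0$. Since also $|1-f|\le M$, every real $d$ satisfies
$$\int_b^{b+d}(1-f)\le M\min\Big(|d|,\frac{d^2}{\bar p}\Big)\le M\Big(\frac1n+\frac{2d^2}\beta\Big).\tag{10}$$
The minimum is read as $|d|$ if $\bar p=0$. For the last inequality, use $|d|\le1/n+nd^2$ when $\bar p<1/n$.

*Step 4: an order statistic.* We show that some index $j$ satisfies
$$\mathrm E(X_{(j)}-b)^2\le C\beta/n.\tag{11}$$
Put $V=F(X_{(j)})$, which has the $\operatorname{Beta}(j,N-j)$ law. Since $f(b)\ge1$, integrating the two monotone ratios gives
$$|X_{(j)}-b|\le\begin{cases}\bar p\log\{\bar p/(1-V)\},&V>p,\\ p\log(p/V),&V<p.\end{cases}$$
For $n\le8$, this proves (11) with $j=1$.

For $n\ge9$, choose $5\le j\le N-5$ with $|j-Np|\le5$. The last display implies
$$|X_{(j)}-b|\le|V-p|\max\{p/V,\ \bar p/(1-V)\}.$$
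The beta variance formula and (7) give $\mathrm E(V-p)^4\le C(\beta/n)^2$. Also, because $j\ge Np/2$,
$$\mathrm E(p/V)^4=p^4\prod_{i=1}^4\frac{N-i}{j-i}\le C.$$
The same holds for $\bar p/(1-V)$. The Cauchy–Schwarz inequality gives (11).

*Step 5: transfer to the LR endpoint.* Work in configuration units, and put $t=\log M$. At $y=U$, the maximizer in (1) belongs to $S_t$ and satisfies $\vartheta(U)\le b$. A maximizer $\widehat\vartheta$ of $h$ satisfies $\widehat\vartheta(U)\ge b$, because $\widehat\vartheta^{-1}(b)$ belongs to the LR interval. Since $S_t$ is convex, some $\vartheta_1\in S_t$ has $\vartheta_1(U)=b$.

Let $A(\vartheta)=\vartheta(c_{(j)})-b$. Then $|U-c_{(j)}|=|A(\vartheta_1)|/\tau_1$. Returning to the original units multiplies this distance by the true $\tau$. Lemmas 1(i) and 2 therefore give
$$\mathrm E[(U-X_{(j)})^2\mid\boldsymbol c]=\frac{\Pi_0\tau^2}{\tau_1^2}A(\vartheta_1)^2\le C\,\Pi_0A^2=C\,\mathrm E[(X_{(j)}-b)^2\mid\boldsymbol c].$$
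By (11), $\mathrm E(U-b)^2\le C\beta/n$. Now (9) and (10) give $\ell_n-\ell_\infty\le C/n$. Since $\ell_\infty\ge(1-\alpha)/M$, the theorem follows. ∎

For later use, note that this proof bounds $\mathrm E(L^2+U^2)$ uniformly in $n$ when $f$ is fixed and $(\mu,\sigma)=(0,1)$.

### A.3 Proof of Theorem 2

Take $(\mu,\sigma)=(0,1)$. Let $S=\sum(X_i-X_{(1)})/N$, and use the configuration $c_i=(X_i-X_{(1)})/S$. Put
$$R=\max c_i,\qquad \tau_{\max}=\omega_n/R,\qquad \xi_n=\sqrt n(\tau_{\max}-1).$$
Up to a constant,
$$h(\delta,\tau)=N\log\tau-N\tau-n\delta\qquad\text{on }\{\delta\ge0,\ \delta+\tau R\le\omega_n\}.$$
Its maximizer is $(0,\widehat\tau)$, where $\widehat\tau=\min(1,\tau_{\max})$.

*Step 1: the law of $\xi_n$.* The mean of $f_n$ is $1-n^{-1/2}\{1+o(1)\}$, and $X_{(1)}=O_p(1/n)$. Hence $\sqrt n(S-1)$ converges in law to $\operatorname{Norm}(-1,1)$.

For $u\ge0$, the event $\{X_{(n)}\le\omega_n(1-u/\sqrt n)\}$ has probability tending to $e^{-u}$. Conditionally on this event, the data are iid from another truncated exponential law, and the same normal limit holds. Thus $\xi_n$ converges in law to the sum of independent $\operatorname{Norm}(-1,1)$ and $\operatorname{Exp}(1)$ variables. This limit has a positive density on $\mathbb R$.

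*Step 2: expansions of $q$ and $r$.* The estimates in this step are uniform for bounded $\xi_n$ and for $y$ in a compact subset of $(0,\infty)$. For large $n$ such $y$ are less than $R$, so $y$ imposes no further constraint on $\vartheta$.

The maximum in (1) occurs at $\delta=0$ and $\tau=\min\{\tau_{\max},N/(N+y)\}=\widehat\tau+O(1/n)$. Therefore
$$q(y)=Me^{-\widehat\tau y}\{1+O(1/n)\}.\tag{12}$$

Under $\Pi_1$, the density of $\tau$ is proportional to
$$\tau^{n-1}e^{-N\tau}\{1-e^{-nR(\tau_{\max}-\tau)}\}_+.$$
Given $\tau$, the variable $n\delta$ has a truncated standard exponential law. Along any sequence with $\xi_n\to\xi$, the law of $\sqrt n(\tau-1)$ converges, with its moments, to the standard normal law restricted to $(-\infty,\xi]$. The same holds under $\Pi_0$, so $\bar\tau\to1$.

Expanding $r(y)=M\,\Pi_1e^{-\delta-\tau y}$ and using (12), we obtain
$$\log\frac{r(y)}{q(y)}=-\frac{y\chi(\xi_n)+o(1)}{\sqrt n},\qquad \chi(\xi)=-\frac{\phi(\xi)}{\Phi(\xi)}-\min(\xi,0),\tag{13}$$
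where $\phi$ and $\Phi$ are the standard normal density and distribution function. Also $|(\log r)'|\le\tau_{\max}\le2$.

*Step 3: the excess length.* By (12), $\Lambda_n$ is asymptotically uniform. Thus $\lambda_n/M\to\alpha$ and, uniformly for bounded $\xi_n$, we have $U\to b=\log(1/\alpha)$ and eventually $L\le b/2$.

Fix $k>0$ and put $d=\log\{r(U)/k\}$. Consider the interval of length $\min(|d|,b)/4$ adjacent to $U$, on the right if $d>0$ and on the left if $d<0$. It lies in the symmetric difference in (3), and $|\log(r/k)|\ge|d|/2$ on it. The integral in (3) is therefore at least $\epsilon\min(d^2,1)$, where $\epsilon>0$ depends only on $\alpha$.

Since $q(U)=\lambda_n$, (13) gives
$$d=\log(\lambda_n/k)-\{b\chi(\xi_n)+o(1)\}/\sqrt n.$$
The function $\chi$ is continuous and nonconstant. Choose two nondegenerate compact intervals on which its ranges are disjoint. Each contains $\xi_n$ with probability bounded away from zero. Whatever $k$ is, $|d|\ge\epsilon'/\sqrt n$ throughout one of them, where $\epsilon'>0$ does not depend on $k$ or $n$.

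Hence $\Delta_n=\min_kG(k)\ge\epsilon''/n$ for large $n$. By Theorem 1, $\ell_n^*$ is bounded for these families, which completes the proof. ∎

### A.4 Proof of Theorem 3

Constants may now depend on $f$ and $\alpha$. Let $\widehat\vartheta$ maximize $h$ for the sample $Z_1,\dots,Z_n$, and use the configuration $c_i=\widehat\vartheta(Z_i)$. In these units, $h$ is maximized at $\vartheta^0=(0,1)$. The negative Hessian and third derivative of $h/N$ there are
$$J_n=\boldsymbol e^{\otimes2}+\frac1N\sum_i\rho''(c_i)v_{c_i}^{\otimes2},\qquad T_n=2\boldsymbol e^{\otimes3}-\frac1N\sum_i\rho'''(c_i)v_{c_i}^{\otimes3}.$$
Define $s_n$, $m_n$ and $w_n$ as in Section 4, with $(J_n,T_n)$ in place of $(J,T)$.

*Step 1: typical configurations.* Let $A_n$ be the event that $|J_n-J|+|T_n-T|\le Cn^{-1/4}$ and that the derivatives of $h/N$ of orders two to five are bounded by $C$ on a fixed small ball around $\vartheta^0$. This event depends only on $\boldsymbol c$. We claim that, for a suitable $C$ and every $j\ge1$,
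$$\Pr(A_n^c)=O(n^{-j}),\qquad \big\|(|J_n-J|+|T_n-T|)1_{A_n}\big\|_j=O(n^{-1/2}).\tag{14}$$

Before standardization, the first three derivatives of $h/N$ at $\vartheta^0$ differ from $0$, $-J$ and $T$ by $O(n^{-1/2})$ in every $L^j$, by (b). Outside an event of probability $O(n^{-j})$ for all $j$, these differences are at most $n^{-1/4}$, and the sample average of the envelope in (b) is at most twice its mean. Concavity then gives $|\widehat\vartheta-\vartheta^0|\le C|\nabla h(\vartheta^0)|/N$. Up to an additive constant, standardization composes $h$ with a linear map within $C|\widehat\vartheta-\vartheta^0|$ of the identity. This proves (14).

*Step 2: fluctuations of $w_n$.* Differentiate (4) with respect to $(J,T)$ in the direction $(\rho''(z)v_z^{\otimes2},-\rho'''(z)v_z^{\otimes3})$. The derivative of $J^{-1}$ is $-\rho''(z)u_zu_z^T$, and so the derivative of $w(y)$ is $-g_y(z)/2$. Therefore
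$$w_n(y)-w(y)=-\frac12\Big\{\frac1n\sum_ig_y(c_i)-\mathrm Eg_y(Z)\Big\}+o_p(n^{-1/2}).$$

Let $S(z)=\boldsymbol e-\rho'(z)v_z$ be the score. Then $\widehat\vartheta-\vartheta^0=J^{-1}n^{-1}\sum S(Z_i)+o_p(n^{-1/2})$. Integration by parts gives
$$\mathrm ES=0,\qquad \mathrm E[SS^T]=J,\qquad \mathrm E[g_y'(Z)v_Z]=-\mathrm E[g_yS].$$
Expanding $g_y(c_i)$ around $Z_i$ thus subtracts the projection of $g_y$ on the scores. Hence $\sqrt n\{w_n(y)-w(y)\}$ is asymptotically normal with mean zero and variance $D(y)^2/4$. The uniform integrability supplied by (14) gives
$$\mathrm E[w_n(y)\mid A_n]=w(y)+o(n^{-1/2}),\qquad n\operatorname{Var}[w_n(y)\mid A_n]\to D(y)^2/4.\tag{15}$$

*Step 3: expansions of $q$ and $r$.* The estimates in this step are uniform on $A_n$ and, unless stated otherwise, for bounded $y$.

By concavity, the maximizer in (1) is $\vartheta^0+d$ with $d=O(1/n)$. For such $d$, the logarithm of the objective is
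$$-\rho(y)-\rho'(y)v_y^Td-\tfrac N2d^TJ_nd+O(n^{-2}).$$
Maximizing gives
$$\log q(y)=-\rho(y)+\frac{\rho'(y)^2s_n(y,y)}{2N}+O(n^{-2}).\tag{16}$$

For $r$ we use Laplace's method, as in Tierney and Kadane (1986) and Davison (1986). Put $W=\sqrt N(\vartheta-\vartheta^0)$. On $|W|\le n^{1/8}$, its density under $\Pi_1$ is proportional to
$$e^{-W^TJ_nW/2}\Big[1+\frac{T_n(W,W,W)/6-2W_2}{\sqrt N}+\frac{P_n(W)}N+O\Big(\frac{1+|W|^9}{n^{3/2}}\Big)\Big],$$
where $P_n$ is an even polynomial with bounded coefficients. By log-concavity, the complementary region contributes less than any power of $1/n$ to each moment.

Gaussian integration now shows that $\vartheta(y)-y=v_y^TW/\sqrt N$ has mean $m_n(y)/N+O(n^{-2})$ and second moment $s_n(y,y)/N+O(n^{-2})$. Its third and fourth moments are $O(n^{-2})$. Taylor expansion of the bounded function $f$ gives
$$r(y)=f(y)+\frac{f'(y)m_n(y)+f''(y)s_n(y,y)/2}N+O(n^{-2}).\tag{17}$$
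Since $f''/f=\rho'^2-\rho''$, (16) and (17) yield
$$\log\{r(y)/q(y)\}=-w_n(y)/N+O(n^{-2}).\tag{18}$$

The same calculation under $\Pi_0$ replaces $2W_2$ by $3W_2$. In particular, $\bar\tau=1+O(1/n)$. Moreover, $\sup_{y\in\mathbb R}|r(y)-f(y)|\to0$, because $\Pi_1$ concentrates at $\vartheta^0$ and $f$ is continuous and vanishes at infinity.

*Step 4: cutoffs and endpoints.* Both $q(Y)$ and $r(Y)$ converge in law to $f(Z)$, whose distribution function is continuous and strictly increasing on $(0,M)$. Thus $\lambda_n$ and $k_n$ tend to $\lambda_\infty=f(a)$.

Let $a_n<b_n$ solve $f=\lambda_n$. By (16), $L-a_n$ and $U-b_n$ are $O(1/n)$ on $A_n$. The coverage equation $\mathrm E[\bar\tau\int_L^Ur]=1-\alpha$ then gives $F(b_n)-F(a_n)=1-\alpha+O(1/n)$. The left side has a nonzero derivative with respect to $\lambda_n$ at $\lambda_\infty$. Consequently, on $A_n$,
$$L=a+O(1/n),\qquad U=b+O(1/n).\tag{19}$$

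*Step 5: evaluating (3).* Let $k$ be any sequence tending to $\lambda_\infty$, and put $\kappa=N\log(\lambda_n/k)$. The expression inside the expectation in (3) is at most $\bar\tau(U-L)+1/k$. By (14) and the second-moment bound at the end of Section A.2, the contribution of $A_n^c$ is $o(n^{-3})$.

On $A_n$, the symmetric difference in (3) lies in a shrinking neighborhood of $\{a,b\}$. Near $b$, (17)–(19) and $q(U)=\lambda_n$ give
$$\log\frac{r(y)}k=\frac{\kappa-w_n(b)}N-\{\rho'(b)+o(1)\}(y-U)+O(n^{-2}).$$
We integrate $(r/k-1)_+$ to the right of $U$ and $(1-r/k)_+$ to its left. The result is
$$\{1+o(1)\}\frac{\{\kappa-w_n(b)\}^2}{2N^2\rho'(b)}+O(n^{-7/2}).$$
Here the cross term is absorbed using $2|x|n^{-2}\le n^{-1/2}x^2+n^{-7/2}$. The neighborhood of $a$ is treated in the same way, so
$$G(k)=\frac{1+o(1)}{2n^2}\sum_{y\in\{a,b\}}\frac{\mathrm E[\{\kappa-w_n(y)\}^2\mid A_n]}{|\rho'(y)|}+o(n^{-3}).\tag{20}$$

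The sum is minimized at a bounded value of $\kappa$, and its minimum is
$$\frac{\{\mathrm E[w_n(b)-w_n(a)\mid A_n]\}^2}{\rho'(b)-\rho'(a)}+\sum_{y\in\{a,b\}}\frac{\operatorname{Var}[w_n(y)\mid A_n]}{|\rho'(y)|}.$$
Applying (20) at the minimizing $\kappa$ bounds $\Delta_n$ from above. Applying it at $k_n$ bounds $\Delta_n$ from below. Together with (15), this proves the expansions in (ii) and (iii).

If $f$ is symmetric, center it at zero. Then $J$ is diagonal and $T_{111}=T_{122}=0$. Thus $m$ is odd, $w$ is even and $a=-b$, which gives $K_2=0$.

*Step 6: part (i).* Because the coverage is exact,
$$\ell_n-\ell_\infty=\mathrm E\,\Pi_0\Big[\int_b^{\vartheta(U)}(1-f/\lambda_\infty)+\int_{\vartheta(L)}^a(1-f/\lambda_\infty)\Big].$$
The first integral is $\tfrac12\rho'(b)\{\vartheta(U)-b\}^2+O(|\vartheta(U)-b|^3)$. By Step 3 and (19), its expectation under $\Pi_0$ is $\rho'(b)s(b,b)/(2n)+o(1/n)$ on $A_n$. The second integral is analogous. Both grow at most linearly, so $A_n^c$ is negligible as in Step 5. This proves (i) for $\ell_n$, and (ii) transfers it to $\ell_n^*$. ∎

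### A.5 Proof of Theorem 4

Write $\psi=\rho'$, and let $z_0$ be its unique zero. We must show that $\psi$ is affine. Every member of $\mathcal S$ has the form $l\psi+B$, with $l$ affine and $B$ constant.

**Lemma 3.** *Suppose that $Q\psi'\in\mathcal S$ for a nonzero polynomial $Q$ of degree at most two with $Q(z_0)=0$. Then $\psi$ is affine.*

*Proof.* Evaluating $Q\psi'=l\psi+B$ at $z_0$ gives $B=0$. Hence $(z-z_0)\psi'/\psi$ is a ratio of two affine functions. It extends to a positive continuous function on $\mathbb R$ that equals one at $z_0$. Such a ratio must be constant, so $\psi(z)=\psi'(z_0)(z-z_0)$. ∎

*Step 1: eliminating $\psi''$.* The two levels give four distinct endpoints $y_1,\dots,y_4$, two on each side of $z_0$. By Theorem 3, $g_{y_j}\in\mathcal S$ for each $j$. Put $\gamma_j=\psi'(y_j)/\psi(y_j)\ne0$.

The square bracket in (5) is affine in $y$. Thus, whenever $\sum t_j=\sum t_jy_j=0$,
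$$\sum_j\frac{t_jg_{y_j}}{\psi(y_j)}=Q_t\psi'\in\mathcal S,\qquad Q_t(z)=\sum_jt_j\gamma_js(y_j,z)^2.$$
These vectors $t$ form a plane, so some nonzero $t$ satisfies $Q_t(z_0)=0$. If $Q_t\not\equiv0$, Lemma 3 finishes the proof.

*Step 2: the case $Q_t\equiv0$.* In this case $\sum t_j\gamma_jy_j^i=0$ for $i=0,1,2$. The numbers $t_j\gamma_j$ are therefore proportional to the weights of the third divided difference at the four points. The constraints on $t$ say that this divided difference annihilates both $1/\gamma_j$ and $y_j/\gamma_j$. It follows that $1/\gamma_j$ is affine in $y_j$. It takes both signs, so
$$\psi(y_j)=\beta(y_j-y_0)\psi'(y_j),\qquad j=1,\dots,4,\tag{21}$$
for some $\beta\ne0$ and some $y_0$ distinct from all the $y_j$.

Put $Q(z)=s(y_0,z)^2$. By (21), $\gamma_j\{s(y_j,z)^2-Q(z)\}$ is affine in $y_j$, whereas $\gamma_j$ is not. Choosing a new $t$ in the plane with $\sum t_j\gamma_j=1$ gives
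$$Q\psi'=l\psi+B\tag{22}$$
for some affine $l$ and constant $B$. Differentiation then gives
$$Q^2\psi''=(l-Q')(l\psi+B)+l'Q\psi.$$

By (5), the relation $g_{y_1}\in\mathcal S$ has the form
$$s(y_1,z)s(z,z)\psi''+Q_1\psi'=l_1\psi+B_1,$$
where $\deg Q_1\le2$ and $l_1$ is affine. Multiply by $Q^2$ and substitute for $\psi'$ and $\psi''$. The result is $P\psi+R=0$, where $R$ is a polynomial of degree at most four and
$$P=s(y_1,z)s(z,z)\{(l-Q')l+l'Q\}+Q_1Ql-l_1Q^2.$$
Note that $s(z,z)$ is a positive quadratic. Also, the affine functions $s(y_0,\cdot)$ and $s(y_1,\cdot)$ are linearly independent. There are three cases.

**(i)** Suppose that $P\equiv0$ and $Q$ has a double root $z_1$. Then $0=P(z_1)=s(y_1,z_1)s(z_1,z_1)l(z_1)^2$, so $l(z_1)=0$. Equation (22) at $z_1$ gives $B=0$, and then at $z_0$ it gives $Q(z_0)=0$. Lemma 3 applies.

**(ii)** Suppose that $P\equiv0$ and $Q$ is constant. Then $s(y_1,\cdot)$ has degree one. If $l\not\equiv0$, the first term of $P$ has degree $3+2\deg l$, which exceeds the degrees of the other terms. Hence $l\equiv0$, and (22) shows that $\psi'$ is constant.

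**(iii)** Suppose that $P\not\equiv0$. Then $\psi=-R/P$ is rational and has no real pole. It has no other pole either, because $Q$ has only real zeros and the two sides of (22) would have poles of different orders. So $\psi$ is a polynomial of degree at most four. Being increasing, it has degree at most three. By (21), $\psi-\beta(z-y_0)\psi'$ has four zeros and hence vanishes identically. Evaluating at $z_0$ gives $y_0=z_0$, and Lemma 3 applies to the polynomial $z-z_0$.

In every case $f$ is normal, and Section 3 gives $\Delta_n=0$. For non-normal $f$, we have shown that $K_2=K_3=0$ can hold at no more than one level. The last assertion of the theorem now follows from Theorem 3. ∎
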